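\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{mathtools,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\Rad}{\mathfrak{R}}
\newcommand{\risk}{\mathcal{E}}
\newcommand{\erisk}{\hat{\mathcal{E}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{Sharp optimistic bounds for multi-output prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the learning of $\R^q$-valued functions under a self-bounding Lipschitz loss with exponent $\theta$. Reeve and Kab\'an proved an optimistic bound for $\theta\le 1/2$, which is optimal for realizable problems up to a factor $\log^3(nq)$. We prove a stronger bound for all $\theta\in[0,1]$. For every $\theta<1$ and every $q$ it determines their realizable minimax risk up to constants. For $\theta<1/2$ this risk has order $(\log(eq)/n)^{1/(2-2\theta)}$, with no logarithm of the sample size. Two logarithms appear at $\theta=1/2$, and one for $\theta>1/2$. Away from the realizable case the improvement is polynomial in $n$ for $\theta<1/2$. For $\theta<1$ the new bound is sharp at every level of the risk, once $q$ exceeds a power of $\log n$. The main tool is a sup-norm minoration inequality for the worst-case Rademacher complexity.
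\end{abstract}

\section{Introduction}

In multi-class classification, multi-label classification and multi-target regression, a learner uses $n$ examples to select a function with $q$ real outputs. Both numbers may be very large, so we would like to know exactly how each of them affects generalization.

For Lipschitz losses this question is usually approached through vector contraction inequalities. Maurer \cite{maurer} treated the Euclidean norm. Lei et al.\ \cite{lei19} and Foster and Rakhlin \cite{fr} obtained a much milder dependence on $q$ for the sup-norm, at the price of a factor of roughly $\log^{3/2}(nq)$. These results give rates no faster than $n^{-1/2}$.

\emph{Optimistic} bounds give faster rates when the empirical risk is small. Srebro, Sridharan and Tewari \cite{sst} proved such a bound for smooth losses and a single output. Reeve and Kab\'an \cite{rk} extended it to many outputs by means of a self-bounding Lipschitz condition with exponent $\theta\in[0,1/2]$, which has since been applied to contrastive learning \cite{lei23}. Their work leaves three gaps. Their upper and lower bounds on the realizable minimax risk differ by $\log^3(enq)$. For $\theta<1/2$ and a large empirical risk, their rate is slower than $n^{-1/2}$. Finally, they show that their bound is false for $\theta>1/2$, without identifying what replaces it.

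We address all three with a single bound. Our contributions are as follows.
\begin{itemize}
\item We prove an optimistic bound for every $\theta\in[0,1]$ (Theorem \ref{thm:main}). It rests on a local contraction inequality (Proposition \ref{prop:contr}) and a sup-norm minoration inequality (Theorem \ref{thm:minor}).
\item For classes whose Rademacher complexity decays like $n^{-1/\gamma}$ with $\gamma>2$, we reduce the dependence on $q$ from polynomial to logarithmic (Theorem \ref{thm:rich}).
\item We determine the minimax risk of \cite{rk} up to constants, for all $\theta<1$ and all $q$ (Theorem \ref{thm:minimax}). Both their upper bound and their lower bound are improved.
\item We show that the dependence on the risk is also sharp when $q$ is at least polylogarithmic in $n$ (Theorem \ref{thm:levels}).
\end{itemize}

\subsection{Problem setting}

Let $P$ be a distribution on $\X\times\Y$ and let $(X_i,Y_i)_{i\in[n]}$ be an i.i.d.\ sample from $P$. Let $\F$ be a class of measurable maps from $\X$ to $\V\subseteq\R^q$. To avoid questions of measurability we take $\F$ to be countable. Given a loss $\loss:\V\times\Y\to[0,\infty)$, the risk and the empirical risk of $f\in\F$ are
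\[
\risk(f)=\E\,\loss(f(X),Y),\qquad \erisk(f)=\frac1n\sum_{i\in[n]}\loss(f(X_i),Y_i).
\]
We write $a\lesssim b$ if $a\le Cb$ for a numerical constant $C$, and $a\asymp b$ if $a\lesssim b\lesssim a$. A subscript indicates a parameter on which the constant may depend. The symbols $\sigma_i$ always denote independent uniform signs.

\section{The self-bounding Lipschitz condition}

\begin{defn}[\cite{rk}]
Let $\lambda>0$ and $\theta\in[0,1]$. The loss $\loss$ is $(\lambda,\theta)$-\emph{self-bounding Lipschitz} if
\[
|\loss(u,y)-\loss(v,y)|\le\lambda\max\{\loss(u,y),\loss(v,y)\}^\theta\,\|u-v\|_\infty\qquad(u,v\in\V,\ y\in\Y).
\]
\end{defn}

Clipping the loss at a level $b$ preserves this property \cite[Lemma 2]{rk}, and dividing it by $b$ replaces $\lambda$ with $\lambda b^{\theta-1}$. We therefore work with losses taking values in $[0,1]$. For such losses the condition with exponent $\theta$ implies the condition with any smaller exponent and the same $\lambda$. For $\theta<1$ we write $p=1/(1-\theta)$.

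\begin{example}[Powers of Lipschitz functions]\label{ex:power}
Suppose that $\psi(\cdot,y)\ge0$ is $(\lambda/p)$-Lipschitz in the sup-norm for each $y$. Then $\psi^p$ is $(\lambda,\theta)$-self-bounding Lipschitz, because $|a^p-b^p|\le p\max\{a,b\}^{p-1}|a-b|$ and $p-1=p\theta$. One instance is the regression loss
\begin{equation}\label{eq:reg}
\loss(u,y)=\min\{1,\lambda\|u-y\|_\infty/p\}^p.
\end{equation}
\end{example}

\begin{example}[Multinomial logistic loss]\label{ex:logistic}
For $\loss(u,y)=\log\sum_je^{u_j-u_y}$ we have $\|\nabla_u\loss\|_1=2(1-e^{-\loss})\le2\loss^\theta$ for every $\theta\in[0,1]$. By convexity, the maximum of the loss on a segment is attained at an endpoint. Hence this loss is $(2,\theta)$-self-bounding Lipschitz for every $\theta\in[0,1]$, so exponents above $1/2$ do occur in practice.
\end{example}

\section{Main results}

We measure complexity exactly as in \cite{rk}.

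\begin{defn}[Rademacher complexity]
For a class $\G$ of real functions on $\mathcal Z$ and $z\in\mathcal Z^m$, put
\[
\hat\Rad_z(\G)=\E\sup_{g\in\G}\frac1m\sum_{i\in[m]}\sigma_ig(z_i),\qquad \Rad_m(\G)=\sup_{z\in\mathcal Z^m}\hat\Rad_z(\G).
\]
The class $\Pi\circ\F$ consists of the functions $(x,j)\mapsto f(x)_j$ on $\X\times[q]$, where $f\in\F$.
\end{defn}

Let $\kappa>0$ be any number such that
\begin{equation}\label{eq:kappa}
\Rad_{nq}(\Pi\circ\F)\le\sqrt{\kappa/(nq)},
\end{equation}
and set $\eps=\lambda^2\kappa/n$ and $\ell=\log(eq)$. We assume that $\eps\ell\le1$. If no such $\kappa$ exists then the bound of \cite{rk} is vacuous. Define
\[
D=\log\frac{e}{\eps\ell},\qquad K=\min\Big\{D,\frac1{|1-2\theta|}\Big\},\qquad
\Gamma=\begin{cases}K\,\big(\eps(\ell+K)\big)^{p/2}&\text{if }\theta\le1/2,\\ K\,\eps(\ell+D)&\text{if }\theta\ge1/2.\end{cases}
\]
Note that $1\le K\le D$, that $\Gamma\ge\eps\ell$, and that the two cases agree at $\theta=1/2$. Finally, with $\bar\theta=\min\{\theta,1/2\}$ and $W=W(r)=\log(e+r/\Gamma)$, let
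\[
\Phi(r)=\Gamma+r^{\bar\theta}\Big(\Gamma^{1-\bar\theta}+\sqrt{\eps\ell\,W(W+K)}\Big).
\]

\begin{theorem}\label{thm:main}
Suppose that $\F$ satisfies \eqref{eq:kappa}, that $\loss:\V\times\Y\to[0,1]$ is $(\lambda,\theta)$-self-bounding Lipschitz with $\theta\in[0,1]$, and that $\eps\ell\le1$. Given $\delta\in(0,1)$, let
\[
\zeta=\frac1n\log\frac{2+\log_2n}{\delta},\qquad\Psi(r)=\Phi(r)+\sqrt{r\zeta}+\zeta.
\]
There is a numerical constant $C$ such that, with probability at least $1-\delta$, every $f\in\F$ satisfies
\[
|\risk(f)-\erisk(f)|\le C\,\Psi\big(\min\{\risk(f),\erisk(f)\}\big).
\]
On the same event, $\risk(\hat f)\le\risk(f^*)+C\,\Psi(\risk(f^*))$ for every empirical risk minimizer $\hat f$ and every $f^*\in\F$.
\end{theorem}

The theorem is deduced from Proposition \ref{prop:contr} in Appendix \ref{app:main}. The quantity $K$ serves to keep $C$ independent of $\theta$. For a fixed $\theta$ the bound takes the following simpler form, up to constants depending on $\theta$. Here $\ell$ is essentially $\log q$, and $D$ is essentially $\log n$.
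\[
\renewcommand{\arraystretch}{1.5}
\begin{array}{c|c|c}
&\Phi(r)\asymp\Gamma\text{ for }r\le\Gamma&\Phi(r)\text{ for }\Gamma\le r\le1\\\hline
\theta<1/2&(\eps\ell)^{1/(2-2\theta)}&r^\theta\sqrt{\eps\ell}\;W\\
\theta=1/2&\eps D(\ell+D)&\sqrt{r\eps D(D+\ell W)}\\
\theta>1/2&\eps(\ell+D)&\sqrt{r\eps(D+\ell W^2)}
\end{array}
\]
Section \ref{sec:lower} gives matching lower bounds for all six entries when $\theta<1$.

For rich classes the smallest $\kappa$ in \eqref{eq:kappa} grows with $nq$, and the following variant is then stronger.

\begin{theorem}\label{thm:rich}
Let $\loss:\V\times\Y\to[0,1]$ be $(\lambda,\theta)$-self-bounding Lipschitz with $\theta\le1/2$. Suppose that $\Rad_m(\Pi\circ\F)\le Am^{-1/\gamma}$ for all $m\le nq$, where $A>0$ and $\gamma>2$. Then the conclusions of Theorem \ref{thm:main} hold with
\[
\Gamma=\big(\lambda A(\ell/n)^{1/\gamma}\big)^p,\qquad\Phi(r)=\Gamma+r^\theta\Gamma^{1-\theta},
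\]
and with a constant $C$ depending only on $\gamma$.
\end{theorem}

\subsection{Comparison with state of the art}

Take $\kappa$ so that \eqref{eq:kappa} is an equality, and write $r=\erisk(f)$. For $\theta\le1/2$ and outputs bounded by $\beta\ge1$, Theorem 1 of \cite{rk} bounds the generalization gap by a multiple of $\sqrt{r\Gamma_{\rm RK}}+\Gamma_{\rm RK}$, where
\[
\Gamma_{\rm RK}\ge\big(\eps\log^3(e\beta nq)\big)^{p/2}+\frac{\log(1/\delta)+\log\log n}{n}.
\]
If $\eps\ell<n^{-4}$ then $\Phi(1)\lesssim1/n$. Otherwise $\ell,D,K,W\lesssim\log(enq)$, and so
\[
\Phi(r)\lesssim\Gamma_{\rm RK}+r^\theta\Gamma_{\rm RK}^{1-\theta}\lesssim\Gamma_{\rm RK}+\sqrt{r\Gamma_{\rm RK}}.
\]
Thus Theorem \ref{thm:main} implies that result, and it needs no bound on the outputs. To see the gain, fix $\lambda$, $\kappa$ and $\theta$.
\begin{itemize}
\item If $\theta<1/2$ and $r=0$, the factor $\log^3(e\beta nq)$ becomes $\log(eq)$. If $r$ is of order one, the rate $\tilde O(n^{-1/(4-4\theta)})$ becomes $\tilde O(n^{-1/2})$. For $0<\theta<1/2$ and $r=n^{-a}$ with $0<a<p/2$, our rate $\tilde O(r^\theta n^{-1/2})$ is polynomially faster than both \cite{rk} and the Lipschitz bounds of \cite{lei19,fr}.
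\item If $\theta=1/2$ and $r=0$, the factor $\log^3(e\beta nq)$ becomes $\log(en)\log(enq)$.
\item If $\theta>1/2$ and $r=0$, a single factor $\log(enq)$ remains. This is consistent with \cite[Theorem 6]{rk}: a larger exponent saves a logarithm, but not a power of $n$.
\end{itemize}
Now suppose that $\Rad_m(\Pi\circ\F)\asymp m^{-1/\gamma}$ with $\gamma>2$, as for bounded Lipschitz score functions of a $\gamma$-dimensional joint embedding of $(x,j)$. The bounds of \cite{rk} then involve $\sqrt q\,\Rad_{nq}(\Pi\circ\F)\asymp q^{1/2-1/\gamma}n^{-1/\gamma}$. Theorem \ref{thm:rich} replaces this by $(\log(eq)/n)^{1/\gamma}$.

\subsection{A contraction inequality for the local Rademacher complexity}

For $z=((x_i,y_i))_{i\in[n]}$, let $\loss\circ\F|_z^r$ be the class of functions $(x,y)\mapsto\loss(f(x),y)$, where $f\in\F$ has empirical risk at most $r$ on $z$.

\begin{prop}\label{prop:contr}
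Under the assumptions of Theorem \ref{thm:main}, $\hat\Rad_z(\loss\circ\F|_z^r)\lesssim\Phi(r)$ for all $z$ and all $r>0$.
\end{prop}

The proof requires precise control of sup-norm entropy. Let $\mathcal I$ be a finite set and $U\subseteq\mathcal I$. We call $S\subseteq\R^{\mathcal I}$ \emph{$\xi$-separated on $U$} if any two distinct $s,t\in S$ satisfy $|s_i-t_i|\ge\xi$ for some $i\in U$.

\begin{theorem}\label{thm:minor}
Let $\gamma\ge2$ and $A>0$, and let $T\subseteq\R^{\mathcal I}$ be a finite set with
\begin{equation}\label{eq:type}
\E\max_{t\in T}\sum_{i\in U}\sigma_it_i\le A|U|^{1-1/\gamma}\qquad\text{for all }U\subseteq\mathcal I.
\end{equation}
If $S\subseteq T$ is $\xi$-separated on $U$ and $h=\log|S|>0$, then
\[
h\le C_\gamma\,(A/\xi)^\gamma\log(e+|U|/h).
\]
\end{theorem}

The proof is in Appendix \ref{app:minor}. In terms of the fat-shattering dimension at a single scale, Alon et al.\ \cite{abch} obtained a squared logarithm. Rudelson and Vershynin \cite{rv} reduced the exponent to any number above one, and conjectured that one suffices. Aiyer et al.\ \cite{aiyer} give an $O(\log|U|)$ bound, whose constant may depend on the scale and on the dimension; see also \cite{ahmw}. For $\gamma=2$, an inequality with the factor $\log(2e\beta|U|/\xi)$ is stated in \cite{sst} and used in \cite{rk}. Its derivation passes through a single-logarithm bound of the kind conjectured in \cite{rv}, and we do not rely on it. Our argument uses \eqref{eq:type} at all scales simultaneously. It is the ratio $|U|/h$ which turns $\log(nq)$ into $\log q$.

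We apply Theorem \ref{thm:minor} with $\mathcal I=[n]\times[q]$, and in the rest of this section we write $t=(t_i)_{i\in[n]}$ with $t_i\in\R^q$.

\begin{lemma}\label{lem:part}
Let $T\subseteq(\R^q)^n$ be a finite set satisfying \eqref{eq:type}, and let $m>0$.
\begin{enumerate}
\item[(i)] $T$ has a partition into at most $e^m$ cells of sup-norm diameter $\lesssim_\gamma A(\log(e+nq/m)/m)^{1/\gamma}$.
\item[(ii)] If $\gamma=2$ and $\mu$ is a probability measure on $[n]$, then $T$ has a partition into at most $e^m$ cells such that $\sum_i\mu_i\|s_i-t_i\|_\infty^2\lesssim A^2\ell/m$ whenever $s$ and $t$ share a cell.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), let $\xi^\gamma=C_\gamma A^\gamma\log(e+nq/m)/m$. By Theorem \ref{thm:minor}, a maximal $\xi$-separated set has at most $e^m$ points. Assign each element of $T$ to a nearest one.

For (ii), take $k\ge1$ and put $\xi_k^2=C_2A^22^k\log(e+4q8^k)/m$. Let $S_k\subseteq T$ be a maximal set in which distinct points satisfy $\mu\{i:\|s_i-t_i\|_\infty\ge\xi_k\}>8^{-k}$. Suppose that $h=\log|S_k|>0$, and draw $\lceil2h8^k\rceil\le4h8^k$ indices independently from $\mu$. A given pair fails to be separated at one of these indices with probability at most $e^{-2h}$, and there are fewer than $e^{2h}$ pairs. So $S_k$ is $\xi_k$-separated on some set of at most $4qh8^k$ coordinates, and Theorem \ref{thm:minor} gives $h\le2^{-k}m$.

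By maximality, $T$ has a partition into at most $\exp(2^{-k}m)$ cells, within which $\mu\{i:\|s_i-t_i\|_\infty\ge2\xi_k\}\le2\cdot8^{-k}$. The common refinement over all $k\ge1$ has at most $e^m$ cells. Within each of them,
\[
\sum_i\mu_i\|s_i-t_i\|_\infty^2\le4\xi_1^2+\sum_{k\ge1}8^{1-k}\xi_{k+1}^2\lesssim A^2\ell/m.\qedhere
\]
\end{proof}

We now prove the proposition. Sup-norm partitions are used to locate the examples on which the loss is large, as in the work of Bourgain \cite{bourgain} and of Haviv and Regev \cite{hr} on restricted isometries. Once an example has been located, we refine its loss with the cheaper partitions of part (ii), and only for about $W$ further levels.

\begin{proof}[Proof of Proposition \ref{prop:contr}]
For $\theta\ge2/3$ we have $K\le3$, so $\Phi$ varies by at most a numerical factor over this range. We may therefore assume that $\theta\le2/3$. It suffices to consider a finite set of functions $f$ with empirical risk at most $r$. Let $T$ be the set of the corresponding vectors $t=(\lambda f(x_i))_i$, and let $g_i(t)=\loss(f(x_i),y_i)$. On $\R^n$ we use the normalized norms $\|v\|_1=\frac1n\sum_i|v_i|$ and $\|v\|_2^2=\frac1n\sum_iv_i^2$. Then
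\begin{equation}\label{eq:g}
\|g(t)\|_1\le r,\qquad|g_i(s)-g_i(t)|\le\max\{g_i(s),g_i(t)\}^\theta\|s_i-t_i\|_\infty.
\end{equation}

The set $T$ satisfies \eqref{eq:type} with $\gamma=2$ and $A=2\sqrt{n\eps}$. To see this, repeat each element of a non-empty set $U$ exactly $k=\lfloor nq/|U|\rfloor\ge nq/(2|U|)$ times, and pad the sequence to length $nq$. A sum of $k$ signs has expected absolute value at least $\sqrt{k/2}$. So by Jensen's inequality and \eqref{eq:kappa}, the left side of \eqref{eq:type} is at most $\lambda\sqrt{\kappa nq}/\sqrt{k/2}\le2\sqrt{n\eps|U|}$.

\emph{Step 1: partitions.} For $j\ge0$ and a sufficiently large numerical constant $C\ge1$, let
\[
m_j=n2^{-j},\qquad\xi_j^2=C\eps(\ell+j)2^j,\qquad\tau_j=(2\xi_j)^p.
\]
Let $J$ be the least $j$ with $\tau_j\ge1$, and let $w=\lceil2\log_2(e+r/\Gamma)\rceil\asymp W$. We have $J\lesssim D$, $\sqrt2\le\xi_{j+1}/\xi_j\le2$ and $\tau_0\lesssim\Gamma$.

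Start from $\cP_J=\{T\}$ and proceed through $j=J-1,\dots,0$. By Lemma \ref{lem:part}(i), each cell of $\cP_{j+1}$ splits into at most $e^{m_j}$ cells of diameter at most $\xi_j$. Call the resulting partition $\cP_j'$. For $t\in T$, let $\bar g_i^j$ be the maximum of $g_i$ on the cell $\cP_j'(t)$ containing $t$. Let $j_i$ be the largest $j<J$ with $\bar g_i^j>\tau_j$, if there is one. The sets
\[
B_j=\{i:j_i=j\},\qquad I_j=\{i:j\le j_i<j+w\}
\]
depend only on $\cP'_j(t)$. We obtain $\cP_j$ by applying Lemma \ref{lem:part}(ii) to each cell of $\cP_j'$, with $m=m_j$ and $\mu_i\propto(\bar g_i^j)^{2\theta}\one\{i\in I_j\}$. Cells with $I_j=\emptyset$ are left unchanged. Thus $\log|\cP_j|\le4m_j$.

If $j_i=j$, then by \eqref{eq:g} the oscillation of $g_i$ on $\cP_j'(t)$ is at most $(\bar g_i^j)^\theta\xi_j\le\bar g_i^j/2$. Hence $g_i$ varies by at most a factor of two on this cell, and
\begin{equation}\label{eq:size}
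\tau_{j_i}/2<g_i(t)\le\tau_{j_i+1}.
\end{equation}
If $j_i$ is undefined then $g_i(t)\le\tau_0$.

\emph{Step 2: decomposition.} Fix a representative of every cell, let $t^j$ represent $\cP_j(t)$, and put $t^{-1}=t$. Write $g=g(t)$, and for $0\le j<J$ define
\[
u^j=g(t^j)\one_{B_j},\qquad v^j=\big(g(t^{j-1})-g(t^j)\big)\one_{I_j}.
\]
The $i$-th coordinate of $\sum_j(u^j+v^j)$ telescopes to $g_i$ if $j_i<w$, and to $g_i(t^{j_i-w})$ if $j_i\ge w$. In the second case the error is at most $(\bar g_i^{j_i})^\theta\xi_{j_i-w}\le2^{-w/2}g_i$. Therefore
\begin{equation}\label{eq:rem}
\Big\|g-\sum_j(u^j+v^j)\Big\|_1\le\tau_0+2^{-w/2}r\lesssim\Gamma.
\end{equation}
On $B_j$ we have $u_i^j\le2g_i\le2g_i^\theta\tau_{j+1}^{1-\theta}\le8g_i^\theta\xi_j$. On $I_j$ we have $\bar g_i^j\le2g_i$. Since $t^{j-1}$ and $t^j$ share a cell of $\cP_j$, \eqref{eq:g} and the choice of $\mu$ give
\begin{equation}\label{eq:norms}
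\|u^j\|_2^2\lesssim\eps(\ell+j)2^j\|g^{2\theta}\one_{B_j}\|_1,\qquad\|v^j\|_2^2\lesssim\eps\ell\,2^j\|g^{2\theta}\one_{I_j}\|_1.
\end{equation}

\emph{Step 3: summing over the levels.} Suppose that a vector $v$ takes at most $e^{8m_j}$ values as $t$ varies. For $c>0$ we have $\E\exp(2c\langle\sigma,v\rangle-2c^2n\|v\|_2^2)\le1$, and this gives the offset bound (cf.\ \cite{lrs})
\begin{equation}\label{eq:offset}
\E\max_t\Big\{\frac1n\langle\sigma,v\rangle-c\|v\|_2^2\Big\}\le\frac{4\cdot2^{-j}}c.
\end{equation}
This applies to every $u^j$, and to $v^j$ for $j\ge1$. It also holds for $v^0$, because $\|v\|_2-c\|v\|_2^2\le1/(4c)$. Define
\begin{align*}
a_j&=b_j=\min\{1,r/\tau_j\}^{1-2\theta}&&\text{if }\theta\le1/2,\\
a_j&=\min\{1,\tau_{j+w}\}^{2\theta-1},\quad b_j=\min\{1,\tau_{j+1}\}^{2\theta-1}&&\text{if }\theta>1/2.
\end{align*}
Let $i\in I_j$. By \eqref{eq:size}, $g_i^{2\theta}/a_j$ is at most $r^{2\theta}\max\{1,2g_i/r\}$ in the first case, and at most $g_i$ in the second. The same bounds hold for $g_i^{2\theta}/b_j$ when $i\in B_j$. Each $i$ lies in at most $w$ of the sets $I_j$ and in at most one $B_j$. Hence, for every $t$,
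\[
\sum_j\|g^{2\theta}\one_{I_j}\|_1/a_j\le3wr^{2\bar\theta},\qquad\sum_j\|g^{2\theta}\one_{B_j}\|_1/b_j\le3r^{2\bar\theta}.
\]
Apply \eqref{eq:offset} to $v^j$ with $c=c'/(2^ja_j)$, and to $u^j$ with $c=c''/(2^j(\ell+j)b_j)$. Summing over $j$, using \eqref{eq:rem} and \eqref{eq:norms}, and optimizing $c'$ and $c''$, we find that
\begin{equation}\label{eq:chain}
\E\max_t\frac1n\langle\sigma,g(t)\rangle\lesssim\Gamma+r^{\bar\theta}\Big(\eps\ell w\sum_{j<J}a_j+\eps\sum_{j<J}(\ell+j)b_j\Big)^{1/2}.
\end{equation}

Suppose that $\theta>1/2$. Since $\tau_j\le2^{-(J-1-j)/2}$ for $j<J$, we have $\sum b_j\lesssim K$ and $\sum a_j\lesssim w+K$. The bracket in \eqref{eq:chain} is therefore $\lesssim\eps\ell W(W+K)+\Gamma$, as required.

Suppose that $\theta\le1/2$, and let $j_0$ be the least $j$ with $\tau_j>r$. As $\Gamma/\tau_0\le K(1+K)$, we have $j_0\lesssim W+K$. Also $a_j\le2^{-(1-2\theta)(j-j_0)/2}$ for $j\ge j_0$. Either $K=D\gtrsim J$ or $1-2\theta=1/K$, and in both cases $\sum a_j\lesssim W+K$ and $\sum ja_j\lesssim(W+K)^2$. The bracket is therefore $\lesssim\eps\ell W(W+K)+\eps K^2$. Since $\eps K^2\le\Gamma^{2-2\theta}$, the proposition follows.
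\end{proof}

\section{Minimax optimality}\label{sec:lower}

\begin{defn}[Maximal minimax risk \cite{rk}]
Let $\X$ be infinite and let $\V=\Y=[-1,1]^q$. Define
\[
\mathfrak M(\lambda,\theta,n,q,\kappa)=\sup_{\loss,\F}\ \inf_{\hat f}\ \sup_P\ \E\,\risk(\hat f).
\]
Here $\loss$ is a $(\lambda,\theta)$-self-bounding Lipschitz loss with values in $[0,1]$, the class $\F$ satisfies \eqref{eq:kappa}, the learner $\hat f$ maps samples of size $n$ into $\F$, and $P$ is \emph{realizable}, meaning that some $f\in\F$ has zero risk.
\end{defn}

For $\theta\le1/2$, it is shown in \cite[Theorem 5]{rk} that $\eps^{p/2}\lesssim\mathfrak M\lesssim\eps^{p/2}\log^3(enq)$. The next result gives the exact order.

\begin{theorem}\label{thm:minimax}
Let $\lambda,\kappa\ge1$, $\theta\in[0,1)$ and $\eps\ell\le1$. Then
\[
\Gamma\lesssim_\theta\mathfrak M(\lambda,\theta,n,q,\kappa)\lesssim\Gamma.
\]
For $\theta\in[0,1/2]$ both constants are numerical.
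\end{theorem}

The lower bound uses the regression loss \eqref{eq:reg}. The function class has about $K$ scales. Each scale adds to the risk, while all of them together have the Rademacher complexity of a single one. The proof is in Appendix \ref{app:lower}.

\subsection{Optimality at larger risks}

The same family of classes shows that the growth of $\Phi$ cannot be improved either.

\begin{theorem}\label{thm:levels}
Let $\lambda,\kappa\ge1$, $\theta\in[0,1)$, $\eps\ell\le1$ and $q\ge(2D)^{15}$. For every $r\in[\Gamma,1]$ there are spaces $\X$ and $\Y$, a class $\F$ satisfying \eqref{eq:kappa}, a $(\lambda,\theta)$-self-bounding Lipschitz loss $\loss:\R^q\times\Y\to[0,1]$ and a distribution $P$ such that
\[
\sup_{f\in\F}\risk(f)\le r\qquad\text{and}\qquad\E\sup_{f\in\F}\big(\risk(f)-\erisk(f)\big)\gtrsim_\theta\Phi(r).
\]
\end{theorem}

Here $D\le\log(en)$, so the condition on $q$ is polylogarithmic in $n$. Some condition is necessary: when $q=1$ and $\theta=0$, the classical contraction principle \cite{lt} removes the factor $W$.

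\section{An application to ensembles}

Consider ensembles $\sum_t\alpha_th_t$ of decision trees on $\R^{d_0}$ with $k$ leaves. Suppose that the leaf vectors of $h_t$ have $\ell_1$ norm at most $\rho_t$, that $\alpha_t\ge0$, and that $\sum_t\alpha_t\rho_t\le\rho$ for a fixed $\rho\ge1$. By \cite[Appendix D]{rk}, this class satisfies \eqref{eq:kappa} with $\kappa\asymp\rho^2k\log(2nqd_0)$.

Take the multinomial logistic loss clipped at $b\ge1$. By Example \ref{ex:logistic} we may choose $\theta$ with $2\theta-1=1/\log(eb)$. After dividing the loss by $b$ we have $\eps\asymp\kappa/(bn)$ and $K\le\log(eb)$. Theorem \ref{thm:main} and inequality \eqref{eq:absorb} below then show that, with probability at least $1-\delta$, all these ensembles satisfy
\[
\risk(f)\le2\erisk(f)+C\Big(\frac{\rho^2k\log(2nqd_0)\log(eb)\log(ebnq)}n+b\zeta\Big).
\]
(This is trivial if $\eps\ell>1$.) The corresponding term in \cite[Theorem 7]{rk} is $\rho^2k\log^4(3nqd_0\beta)/n$. For a fixed clipping level, four logarithms are reduced to two.

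\section{Conclusions}

We have found the exact order of the optimistic rate under the self-bounding Lipschitz condition, including its transition at $\theta=1/2$. Two cases are not covered by our lower bounds. The first is that of very small $q$ together with a risk much larger than $\Gamma$. The second is that of learners which may predict outside $\F$, since the minimax risk of \cite{rk} excludes them.

\appendix

\section{The proofs of Theorems \ref{thm:main} and \ref{thm:rich}}\label{app:main}

The following is a standard localization argument. We keep the whole function $\Phi$, rather than only its fixed point.

\begin{lemma}\label{lem:local}
Let $\Gamma>0$ and let $\Phi:[0,\infty)\to[\Gamma,\infty)$ be non-decreasing, with $\Phi(\Gamma)\le4\Gamma$ and $\Phi(ar)\le4a^{3/4}\Phi(r)$ for $a\ge1$. Suppose that $\loss$ takes values in $[0,1]$ and that $\hat\Rad_z(\loss\circ\F|_z^r)\le C_1\Phi(r)$ for all $z$ and all $r>0$. Then the conclusions of Theorem \ref{thm:main} hold, with $C$ depending only on $C_1$.
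\end{lemma}

\begin{proof}
In this proof constants may depend on $C_1$. The function $\Psi$ also satisfies $\Psi(ar)\le4a^{3/4}\Psi(r)$. With $s=\Gamma+\zeta$ we have $s\le\Psi(0)$ and $\Psi(s)\le18s$. Hence
\[
\Psi(r+x)\le\Psi(2r)+\Psi(2x)\le7\Psi(r)+72s\max\{1,2x/s\}^{3/4}.
\]
By Young's inequality, for each $c>0$ there is $C_c$ such that
\begin{equation}\label{eq:absorb}
\Psi(r+x)\le C_c\Psi(r)+cx\qquad(r,x\ge0).
\end{equation}

Let $Z_r$ be the supremum of $|\risk(f)-\erisk(f)|$ over the functions with $\risk(f)\le r$. These functions have empirical risk at most $r+Z_r$. Inserting an absolute value into their Rademacher average costs a factor of two and the contribution of one fixed function, which is at most $\sqrt{(r+Z_r)/n}$. So symmetrization gives $\E Z_r\lesssim\E\Psi(r+Z_r)$, and \eqref{eq:absorb} with a small $c$ yields $\E Z_r\lesssim\Psi(r)$.

The losses involved have variance at most $r$. By Bousquet's inequality \cite{bousquet}, with probability at least $1-e^{-n\zeta}$,
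\[
Z_r\le2\E Z_r+\sqrt{2r\zeta}+\tfrac43\zeta\lesssim\Psi(r).
\]
With probability at least $1-\delta$ this holds for all $r=2^{-k}$ with $0\le k\le\lceil\log_2n\rceil$. For each $f$, one of these values lies in $[\risk(f),2\risk(f)+1/n]$. Writing $x=|\risk(f)-\erisk(f)|$, we get
\[
x\lesssim\Psi(\risk(f))\le\Psi\big(\min\{\risk(f),\erisk(f)\}+x\big),
\]
and \eqref{eq:absorb} gives the first conclusion. It implies that $\risk(\hat f)\le\erisk(f^*)+C\Psi(\erisk(f^*))$ and that $\erisk(f^*)\le\risk(f^*)+C\Psi(\risk(f^*))$. One more use of \eqref{eq:absorb} gives the second conclusion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We have $\Phi(\Gamma)\le4\Gamma$ because $\eps\ell K\le\Gamma^{2-2\bar\theta}$. The growth condition follows from $W(ar)\le(1+\log a)W(r)\le4a^{1/4}W(r)$. Now combine Lemma \ref{lem:local} with Proposition \ref{prop:contr}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rich}]
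Define $T$ and $g$ as in the proof of Proposition \ref{prop:contr}. Then $T$ satisfies \eqref{eq:type} with constant $\lambda A$. As in \cite[Lemma 4]{rk}, \eqref{eq:g} and Jensen's inequality give $\|g(s)-g(t)\|_2\le(2r)^\theta\|s-t\|_\infty$. For each $j\ge0$, Lemma \ref{lem:part}(i) provides a net of $T$ with at most $\exp(n2^{-j})$ points and radius $\xi_j\lesssim_\gamma\Gamma^{1-\theta}((1+j)2^j)^{1/\gamma}$. For large $j$ this net is a single point. Chaining along these nets gives
\[
\E\max_t\frac1n\langle\sigma,g(t)\rangle\lesssim r^\theta\Big(\xi_0+\sum_{j\ge0}2^{-j/2}(\xi_j+\xi_{j+1})\Big)\lesssim_\gamma r^\theta\Gamma^{1-\theta},
\]
since $\gamma>2$. Now apply Lemma \ref{lem:local}.
\end{proof}

\section{The minoration inequality}\label{app:minor}

We consider an extremal configuration and show that, if the constant were large, a configuration on far fewer coordinates would be even more extreme. Step 2 below is a region-growing argument of the type used in \cite{lr}; compare the padded partitions of \cite{mn}. Step 3 uses the counting of shattered sets from \cite{abch} and the unbalanced splitting of \cite{rv}.

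\begin{proof}[Proof of Theorem \ref{thm:minor}]
By scaling we take $A=1$. Let $\Lambda$ be the largest value of $h\xi^\gamma/\log(e+|U|/h)$ over all triples $(S,U,\xi)$ as in the theorem. It is attained, since $T$ and $\mathcal I$ are finite. Fix an extremal triple and put $N=|U|$ and $L=\log(e+N/h)$, so that
\[
h=\Lambda\xi^{-\gamma}L,\qquad N\le he^L.
\]
Applying \eqref{eq:type} to a single coordinate gives $\xi\le2$, and hence $h\ge2^{-\gamma}\Lambda$.

Let $Y_i$ be independent symmetric variables with $\Pr(|Y_i|>x)=e^{-x}$. Talagrand's minoration for exponential variables \cite{talagrand} states that $\xi\log|S|\lesssim\E\max_{t\in S}\sum_{i\in U}Y_it_i$ whenever $S$ is $\xi$-separated on $U$. Write $Y_i=\sigma_i\int_0^\infty\one\{|Y_i|>x\}\,dx$. By \eqref{eq:type} and Jensen's inequality, the expectation is at most $\int_0^\infty(Ne^{-x})^{1-1/\gamma}dx\le2N^{1-1/\gamma}$. Thus
\[
\Lambda\le h\xi^\gamma\lesssim_\gamma(N/h)^{\gamma-1}\le e^{\gamma L}.
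\]
It therefore suffices to reach a contradiction when both $\Lambda$ and $L$ are sufficiently large in terms of $\gamma$, which we now assume. Set
\[
M=\lceil12\cdot8^\gamma\rceil,\qquad J=\lceil7(8M)^\gamma\rceil,\qquad\eta=\frac\xi{8M},\qquad\pi=e^{-2L/J}.
\]
For $V\subseteq U$ and $k\ge1$, write $s\sim_{V,k}t$ if
\[
|\{i\in V:|s_i-t_i|\ge k\eta\}|\le k\pi|V|.
\]
This relation is reflexive and symmetric, and $s\sim_{V,k}t\sim_{V,k'}u$ implies $s\sim_{V,k+k'}u$.

\emph{Step 1: sampling coordinates.} Let $S'\subseteq S$ with $h'=\log|S'|>0$, and let $V_1,\dots,V_J,E\subseteq U$ with $|E|\le h'/\pi$. Suppose that any two distinct points of $S'$ either differ by at least $k\eta$ somewhere on $E$, or violate $\sim_{V_j,k}$ for some $j$. We claim that
\begin{equation}\label{eq:sample}
h'\le3(8M/k)^\gamma\,h/J.
\end{equation}
Draw $\lceil2h'/\pi\rceil$ independent uniform coordinates from each non-empty $V_j$, and add the set $E$. This gives at most $5Jh'/\pi$ coordinates. Each pair fails to be $k\eta$-separated on them with probability at most $e^{-2h'}$, so some outcome separates all pairs. By the definition of $\Lambda$ we have $h'\le\Lambda(k\eta)^{-\gamma}\log(e+5J/\pi)$. For large $L$ the logarithm is at most $3L/J$, which proves \eqref{eq:sample}.

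\medskip
Steps 2 and 3 prove the following statement.
\begin{quote}
$(*)$ For every non-empty $S'\subseteq S$ and every $V\subseteq U$ there are $S''\subseteq S'$ and $V',E'\subseteq V$ with
\[
|S''|\ge e^{-h/(2J)}|S'|,\qquad|V'|\le2Me^{-L/J}|V|,\qquad|E'|\le2h,
\]
such that all $s,t\in S''$ with $s\sim_{V,1}t$ satisfy $|s_i-t_i|<\xi$ for every $i\in V\setminus(V'\cup E')$.
\end{quote}

\emph{Step 2: clustering.} Put $h_0=3\cdot8^\gamma h/J$. Take a non-empty $R\subseteq S'$, and for $c\in R$ let $B_k(c)=\{t\in R:t\sim_{V,k}c\}$. By \eqref{eq:sample} with $k=M$ and $E=\emptyset$, a maximal subset of $R$ in which no two distinct points satisfy $\sim_{V,M}$ has at most $e^{h_0}$ elements. So some $c\in R$ has $|B_M(c)|\ge e^{-h_0}|R|$. Consequently there is $k\in\{M,\dots,2M-1\}$ with $|B_{k+1}(c)|\le e^{h_0/M}|B_k(c)|$. Retain $B_k(c)$ as a cluster with centre $c$, and delete $B_{k+1}(c)$ from $R$.

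Start with $R=S'$ and repeat until nothing remains. The set $R^*$ of retained points satisfies
\[
|R^*|\ge e^{-h_0/M}|S'|\ge e^{-h/(4J)}|S'|.
\]
Let $c(t)$ be the centre of the cluster of $t\in R^*$, so that $t\sim_{V,2M}c(t)$. If $s,t\in R^*$ and $s\sim_{V,1}t$, then $c(s)=c(t)$. Otherwise the point in the later cluster would have been deleted when the earlier cluster was formed.

\emph{Step 3: locating the large coordinates.} For $t\in R^*$, give the coordinate $i\in V$ the label $0$ if $|t_i-c(t)_i|<\xi/4$, the label $1$ if $|t_i-c(t)_i|\ge\xi/2$, and no label otherwise. Since $2M\eta=\xi/4$, each $t$ has label $0$ on all but at most $2M\pi|V|$ coordinates. Say that $R\subseteq R^*$ shatters $B\subseteq V$ if every labelling in $\{0,1\}^B$ occurs in $R$. Let $\Sigma(R)$ count the sets shattered by $R$, so that $\Sigma(\emptyset)=0$ and $\Sigma(R)\ge1$ otherwise.

If $B$ is shattered, then the contraction principle \cite{lt} and \eqref{eq:type} give
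\[
\frac{\xi|B|}8\le\E\max_{t\in R^*}\sum_{i\in B}\sigma_i|t_i-c(t)_i|\le\E\max_{s,t\in T}\sum_{i\in B}\sigma_i(t_i-s_i)\le2|B|^{1-1/\gamma}.
\]
Hence $|B|\le(16/\xi)^\gamma=16^\gamma h/(\Lambda L)$. The number of subsets of $U$ with at most $v$ elements is at most
\begin{equation}\label{eq:count}
e^{2Lv}(1+e^{-2L})^N\le\exp(2Lv+he^{-L}).
\end{equation}
Thus $\log\Sigma(R^*)\le h(2\cdot16^\gamma/\Lambda+e^{-L})$.

Choose a non-empty $R\subseteq R^*$ which maximizes $|R|/\Sigma(R)^{2J}$. Then $|R|\ge|R^*|/\Sigma(R^*)^{2J}$. Fix $i\in V$, let $R_a$ consist of the points of $R$ with label $a$ at $i$, and put $p_a(i)=|R_a|/|R|$. A set shattered by $R_0$ or by $R_1$ does not contain $i$. If $B$ is shattered by both, then $B\cup\{i\}$ is shattered by $R$. Hence $\Sigma(R_0)+\Sigma(R_1)\le\Sigma(R)$. By maximality, $p_a(i)^{1/(2J)}\le\Sigma(R_a)/\Sigma(R)$. It follows that
\[
p_1(i)\le\big(1-p_0(i)^{1/(2J)}\big)^{2J}\le(1-p_0(i))^{2J}.
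\]
Let $V'=\{i\in V:1-p_0(i)>\sqrt\pi\}$. By Markov's inequality, $|V'|\le2M\sqrt\pi|V|=2Me^{-L/J}|V|$.

For $i\in V\setminus V'$ we have $p_1(i)\le\pi^J=e^{-2L}$. So at least half of the points of $R$ have label $1$ on at most $2Ne^{-2L}\le2he^{-L}$ coordinates of $V\setminus V'$. By \eqref{eq:count}, a fraction at least $\exp(-(4L+1)he^{-L})$ of these points share the same set $E'$ of such coordinates. Let $S''$ consist of those points. Altogether,
\[
\log\frac{|S'|}{|S''|}\le\frac h{4J}+2Jh\Big(\frac{2\cdot16^\gamma}\Lambda+e^{-L}\Big)+\log2+(4L+1)he^{-L}\le\frac h{2J},
\]
because $\Lambda$ and $L$ are large and $h\ge2^{-\gamma}\Lambda$. If $s,t\in S''$ and $s\sim_{V,1}t$, then they have the same centre. On $V\setminus(V'\cup E')$ both differ from it by less than $\xi/2$. This proves $(*)$.

\emph{Step 4: iteration.} Start from $S_1=S$ and $V_1=U$. For $j=1,\dots,J$, apply $(*)$ to $(S_j,V_j)$ to obtain $S_{j+1}$, $V_{j+1}$ and $E_j$. Then $h'=\log|S_{J+1}|\ge h/2$ and $|V_{J+1}|\le(2M)^Je^{-L}N\le(2M)^Jh$. For large $L$, the set $E=V_{J+1}\cup E_1\cup\dots\cup E_J$ therefore has at most $h'/\pi$ elements.

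Distinct $s,t\in S_{J+1}$ differ by at least $\xi$ at some $i\in U$. If $i\notin E$, then $i\in V_j\setminus(V_{j+1}\cup E_j)$ for some $j\le J$, and so $s\not\sim_{V_j,1}t$. Thus \eqref{eq:sample} applies with $k=1$ and gives $h'\le3(8M)^\gamma h/J\le3h/7$. This contradicts $h'\ge h/2$.
\end{proof}

\section{Minimax lower bounds}\label{app:lower}

Throughout this appendix $d=\lambda^2\kappa=n\eps\ge1$, and $|\cdot|_2$ is the unnormalized Euclidean norm.

\subsection{A class with many scales}

Take integers $H\ge1$, $Q\ge\max\{2,H\}$ and $m\ge H$. Put $m_k=16^{k-1}m$ and $\Omega=\prod_{k\in[H]}[Q]^{m_k}$. A \emph{position} at level $k$ is a pair $(k,i)$ with $i\in[m_k]$. It carries $Q^{14}$ \emph{sites} $(k,i,a,c)$, with an address $a\in[Q^{13}]$ and a symbol $c\in[Q]$. Given address maps $a_{k,i}:\Omega\to[Q^{13}]$, define a vector $t(\omega)$, indexed by the sites, by
\[
t_{k,i,a,c}(\omega)=m_k^{-1/2}\,\one\{a=a_{k,i}(\omega),\ c=\omega_{k,i}\}.
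\]
Thus $\omega$ selects one site at each position, and the level-$k$ part $t^k(\omega)$ is a unit vector. The addresses will encode the earlier levels, so that different branches of $\Omega$ have almost disjoint supports. This is in the spirit of the James tree space \cite{james}. The proof uses the Gilbert--Varshamov and Johnson arguments from coding theory.

\begin{lemma}\label{lem:tree}
There are maps $a_{k,i}$, depending only on $\omega_1,\dots,\omega_{k-1}$, such that for every vector $z$,
\[
\E\max_\omega\sum_s\sigma_sz_st_s(\omega)\le5|z|_2.
\]
Consequently, a class $\{f_\omega\}_{\omega\in\Omega}$ satisfies \eqref{eq:kappa} if for each $(x,j)$ the map $\omega\mapsto f_\omega(x)_j$ is either zero or equal to $\frac{\sqrt\kappa}5t_s(\omega)$ for some site $s$.
\end{lemma}

\begin{proof}
Let $\Delta$ range over the numbers $1,2,4,\dots$ not exceeding $2\log_2Q$, and let
\[
Q_\Delta=\big\lceil e2^\Delta Q^{2\cdot8^{-\Delta}}\big\rceil\le8^\Delta Q^{2\cdot8^{-\Delta}}.
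\]
Since $\sum\Delta\le4\log_2Q$, we have $\prod_\Delta Q_\Delta\le Q^{13}$. A uniform word in $[Q_\Delta]^{m_k}$ agrees with a fixed word in at least $2^{-\Delta}m_k$ places with probability at most
\[
(e2^\Delta/Q_\Delta)^{2^{-\Delta}m_k}\le Q^{-2\cdot16^{-\Delta}m_k}.
\]
For $k>\Delta$ there are at most $Q^{2\cdot16^{-\Delta}m_k}$ prefixes $(\omega_1,\dots,\omega_{k-\Delta})$. So we can greedily assign words to these prefixes, with any two words agreeing in fewer than $2^{-\Delta}m_k$ places. Let $a_{k,i}(\omega)$ list the $i$-th letters of the words of $\omega$, over all $\Delta<k$.

Suppose that $\omega$ and $\omega'$ have different prefixes of length $j\le k$. Then
\[
\langle t^k(\omega),t^k(\omega')\rangle\le\beta_{k-j},\qquad\text{where }\beta_l=\max\{2^{-l/2},1/H\}.
\]
This is trivial for $k=j$. Otherwise use the largest $\Delta\le k-j$, which exceeds either $(k-j)/2$ or $\log_2Q$.

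We may assume that $z\ge0$ and $|z|_2=1$. Call a prefix of length $j$ \emph{heavy} if, for some $k\ge j$, one of its extensions $\omega$ has $\langle z^k,t^k(\omega)\rangle>\sqrt{2\beta_{k-j}}\,|z^k|_2$. Suppose that $N$ prefixes have this property for a given pair $(j,k)$. Summing the corresponding vectors gives $2\beta_{k-j}N^2<N+\beta_{k-j}N^2$, so $N<H$. Hence there are at most $H^3$ heavy prefixes.

Given $\omega$, let $j$ be the length of its longest heavy prefix, or $j=0$ if there is none. The levels above $j$ contribute at most
\[
\sum_{k>j}\sqrt{2\beta_{k-j-1}}\,|z^k|_2\le\Big(2\sum_{0\le l<H}\beta_l\Big)^{1/2}\le3,
\]
whatever the signs. The contribution of the levels up to $j$ is one of at most $H^3+1$ fixed Rademacher sums, each of variance at most $1/m$. Their expected maximum is at most $\sqrt{2\log(H^3+1)/m}\le2$. This proves the first claim.

For the second claim, group the $nq$ signs by site. This gives independent symmetric coefficients $Z_s$ with $\E|Z|_2\le\sqrt{nq}$. Apply the first claim conditionally on their absolute values.
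\end{proof}

In each construction below, any remaining probability is placed on one example at which all the functions vanish and the loss is zero.

\subsection{Proof of Theorem \ref{thm:minimax}}

\emph{Upper bound.} Theorem \ref{thm:main} with $\delta=1/(2n)$ shows that an empirical risk minimizer has expected risk $\lesssim\Gamma+\log(en)/n$. Since $1/n\le\eps\le1$, we have $\log(en)/n\le\eps\log(e/\eps)\le\eps(\ell+D)$. So it suffices to check that $\eps(\ell+D)\lesssim\Gamma$. This is clear if $\theta\ge1/2$. It is also clear if $K=D$, because $\eps(\ell+D)\le2$. In the remaining case $1-p/2\ge1/(2K)$, and so $\Gamma\ge K\eps\ell\,e^{(D-1)/(2K)}\ge\eps\ell D/2$.

\emph{Lower bound.} We combine Lemma \ref{lem:tree} with a coupon collector argument, as used for consistent learners in \cite{ao}. Let $K'=K$ if $\theta\le1/2$, and $K'=D$ otherwise. Fix a numerical integer $Q_0\ge2$ such that $Q^{13}\exp(-(Q-1)/\sqrt Q)\le1/4$ for all $Q\ge Q_0$. Take
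\[
H=\lceil K/8\rceil,\quad Q=\max\{Q_0,H,\lceil(qe^{K'/8})^{1/14}\rceil\},\quad m=\Big\lceil\frac{Hne^{1-K'}}\ell\Big\rceil,\quad\mu=\frac{c_0Q^{14}\log Q}{nq}.
\]
As $K'\le D$, we have $ne^{1-K'}/\ell\ge d$, and so $m\ge Hd$. Also $q\le Q^{14}\lesssim qe^{K'/8}$ and $\log Q\asymp\ell+K'$. Hence
\[
\mu\sum_km_k\lesssim c_0(1+K')H16^He^{-7K'/8}\lesssim c_0.
\]
We fix a numerical constant $c_0\le1/32$ for which the left side is at most one.

An input consists of a position and a list $(s_1,\dots,s_q)$ of sites at that position. We set $f_\omega(x)_j=\frac{\sqrt\kappa}5t_{s_j}(\omega)\in[0,1]$. All labels are zero and the loss is \eqref{eq:reg}. At level $k$ the loss equals $(5p)^{-p}(d/m_k)^{p/2}$ if the list contains the site selected by $\omega$, and it is zero otherwise.

We choose $P$ at random. For each $(k,i,a)$, hide one of the $Q$ sites $(k,i,a,c)$, uniformly and independently. The other sites are called \emph{exposed}. Under $P$ each position has probability $\mu$, and the list consists of $q$ independent uniform exposed sites at that position. The addresses depend only on earlier levels, so $\omega$ can be chosen level by level to select only hidden sites. Thus $P$ is realizable.

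Fix a position. With probability at least $3/4$ it is visited at most $4n\mu$ times, so that at most $\frac18Q^{14}\log Q$ sites are drawn there. Condition on the hidden sites and on such a number of visits. There are at least $Q^{14}/2$ exposed sites, so each of them remains unseen with probability at least $Q^{-1/2}$. Occupancy counts are negatively associated \cite{dr}. Hence all $Q-1$ exposed sites at a given address are seen with probability at most $\exp(-(Q-1)/\sqrt Q)$. By the choice of $Q_0$, with probability at least $1/2$ every address at this position has at least two unseen sites.

All choices of hidden sites which are consistent with the sample have the same likelihood. So, given the sample, each hidden site is uniform among the unseen sites at its address. Therefore the site selected by any learner at this position is exposed with probability at least $1/4$. An exposed site appears in a new input with probability at least $\mu q/(2Q^{14})$. Summing over the positions and averaging over $P$, we obtain
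\begin{equation}\label{eq:bayes}
\E\,\risk(\hat f)\gtrsim(5p)^{-p}\,\eps(\ell+K')\sum_{k\in[H]}(m_k/d)^{1-p/2}.
\end{equation}

If $\theta\le1/2$, then $0\le1-p/2\le1/K$ and $m_k/d\ge e^{-K}/(\eps\ell)$. So the right side of \eqref{eq:bayes} is $\gtrsim K\eps(\ell+K)(\eps\ell)^{p/2-1}\ge\Gamma$.

If $\theta>1/2$, then $m=\lceil Hd\rceil$, so $m_k/d\le e^{6K}$. Moreover $p/2-1\le p/(2K)$. Each term of the sum is therefore at least $e^{-3p}$, and the right side of \eqref{eq:bayes} is $\gtrsim_\theta\Gamma$. \qed

\subsection{Proof of Theorem \ref{thm:levels}}

We use two standard estimates for the extremes of $Q\ge2$ independent variables. The expected maximum of $Q$ sums of $\nu$ signs is $\gtrsim\min\{\nu,\sqrt{\nu\log Q}\}$. The expected minimum of $Q$ Poisson variables with mean $\nu\gtrsim\log Q$ falls short of $\nu$ by $\gtrsim\sqrt{\nu\log Q}$.

\emph{First construction.} We first obtain the term $r^{\bar\theta}\sqrt{\eps\ell W(W+K)}$. Let $w=\lceil W/8\rceil$, so that $w16^w\lesssim r/\Gamma$. Since $\Gamma\ge\eps\ell$, we have $W\le D+1$ and $w\le D$. We use $G$ blocks, each of $w$ consecutive levels. Block $g$ has a probability $\pi_g$ and a height $s_g$, chosen as follows.
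\begin{itemize}
\item If $\theta<1/2$, let $G=1$, $\pi_1=1$ and $s_1=r^{1-\theta}$.
\item If $\theta>1/2$, let $G=1$, $\pi_1=r$ and $s_1=1$.
\item If $\theta=1/2$, let $G$ be the largest integer with $r16^{(G-1)w}\le1$. Let $\pi_g=\frac r216^{(g-1)w}$ and $s_g^2=16^{-(g-1)w}/G$. Here $Gw\gtrsim W+\log(1/r)\ge\log(e+1/\Gamma)\gtrsim D$, because $\Gamma\le2D^2e^{1-D}$.
\end{itemize}
In every case
\[
Gw\le2D,\qquad\sum_g\pi_g\le1,\qquad\sum_g\pi_gs_g^p\le r,\qquad\pi_gs_g^2\gtrsim\eps\ell\,r/\Gamma.
\]
Apply Lemma \ref{lem:tree} with $H=Gw$, $Q=\lfloor q^{1/15}\rfloor$ and $m=\lceil wd/s_1^2\rceil\ge H$. The assumption on $q$ gives $Q\ge\max\{2,H\}$, $wQ^{14}\le q$ and $\log Q\asymp\ell$. Every level $k$ of block $g$ satisfies
\begin{equation}\label{eq:window}
d/s_g^2\le m_k\le2w16^wd/s_g^2\lesssim n\pi_g/\ell.
\end{equation}

With probability $\pi_g$, the input consists of one independent uniform position $(k,i_k)$ from each level $k$ of block $g$. The output $f_\omega(x)$ lists the values $\frac{\sqrt\kappa}5t_s(\omega)$ for all sites $s$ at these positions, padded with zeros. The label is $y=(g,\chi)$, where the $\chi_{k,c}$ are fresh independent signs. An output $u$ determines the symbols $c_k=\omega_{k,i_k}$, so on the possible outputs we can define
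\[
\psi(u,y)=s_g\Big(\frac12+\frac1{60s_g}\sum_{k\text{ in block }g}\sqrt{d/m_k}\;\chi_{k,c_k}\Big)^{1/p}.
\]
By \eqref{eq:window} the bracket lies in $[1/4,1]$. If two outputs $u,u'$ first differ at level $k$, then $\lambda\|u-u'\|_\infty=\frac15\sqrt{d/m_k}$, and
\[
|\psi(u,y)-\psi(u',y)|\le\frac4p\cdot\frac1{60}\cdot\frac83\sqrt{d/m_k}\le\frac\lambda p\|u-u'\|_\infty.
\]
Extend $\psi(\cdot,y)$ to a $(\lambda/p)$-Lipschitz map from $\R^q$ to $[0,1]$. By Example \ref{ex:power}, $\loss=\psi^p$ is $(\lambda,\theta)$-self-bounding Lipschitz.

Every $f_\omega$ has risk $\frac12\sum_g\pi_gs_g^p\le r$. The empirical risk is minimized by choosing each symbol $\omega_{k,i}$ separately. The number of visits to a position $(k,i)$ in block $g$ is binomial with mean $n\pi_g/m_k\gtrsim\ell$, and it is at least half its mean with probability $\gtrsim1$. Therefore
\[
\E\max_\omega\big(\risk(f_\omega)-\erisk(f_\omega)\big)\gtrsim\frac1n\sum_g\sum_{k\text{ in block }g}m_ks_g^{p-1}\sqrt{\frac d{m_k}}\sqrt{\frac{n\pi_g\ell}{m_k}}=w\sqrt{\eps\ell}\sum_gs_g^{p-1}\sqrt{\pi_g}.
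\]
If $\theta\ne1/2$ the right side equals $wr^{\bar\theta}\sqrt{\eps\ell}$, and $K\lesssim_\theta1$. If $\theta=1/2$ it equals $w\sqrt{Gr\eps\ell/2}\gtrsim\sqrt{r\eps\ell WD}$. In both cases it is $\gtrsim_\theta r^{\bar\theta}\sqrt{\eps\ell W(W+K)}$.

As $r\ge\Gamma$, it remains to obtain the term $r^{\bar\theta}\Gamma^{1-\bar\theta}$. If $\theta<1/2$ this is already done, because $\Gamma^{1-\theta}\lesssim_\theta\sqrt{\eps\ell}$. It is also done if $\theta\ge1/2$ and $r\ge e^{-D/2}$, because then $W\gtrsim D$. So suppose that $\theta\ge1/2$ and $r<e^{-D/2}$. Since $\Gamma=K\eps\ell+K\eps D$, it suffices to produce an expected gap $\gtrsim_\theta\sqrt{r\eps KD}$.

\emph{Second construction.} Apply Lemma \ref{lem:tree} with $H=\lceil K/16\rceil$, $Q=\max\{2,H,\lceil e^{D/100}\rceil\}$ and $m=\lceil Hd\rceil$. An input is now a single site $s$, and each site has probability $\mu=c_1r/(Hd)$. The total probability is $\lesssim c_1r16^HQ^{14}\lesssim c_1$, so it is at most one for a small numerical constant $c_1\le1$. The first output is $\frac{\sqrt\kappa}5t_s(\omega)$ and the others are zero. All labels are zero and the loss is \eqref{eq:reg}. Every $f_\omega$ has the same risk $\mu B$, where
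\[
B=(5p)^{-p}\sum_km_k(d/m_k)^{p/2}\le Hd.
\]
So the risk is at most $r$. As at the end of the previous proof, $B\gtrsim_\theta Hd$.

Let $F(N)$ be $N$ times the expected maximal gap for a sample of size $N$. This function is non-decreasing and subadditive. Hence $\E F(N)\le2F(n)$ when $N$ is Poisson with mean $n$. For such a sample, the numbers of visits to the sites are independent Poisson variables with mean $n\mu=c_1r/(H\eps)\ge c_1D\asymp\log Q$. Choose $\omega$ level by level, taking at each position the least visited of the $Q$ sites at the prescribed address. The addresses are independent of the counts at the current level, so $\E F(N)\gtrsim B\sqrt{n\mu D}$. Consequently
\[
\frac{F(n)}n\gtrsim_\theta H\eps\sqrt{\frac{rD}{H\eps}}\gtrsim\sqrt{r\eps KD}.
\]
The better of the two constructions proves the theorem. \qed

\end{document}
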